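# A short proof of the existence and uniqueness theorem for gradient maps of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modeling framework of Sei (2006) rests on McCann's theorem: a probability distribution on $\mathbb{R}^m$ that vanishes on Borel sets of Hausdorff dimension $m-1$ is carried to any other by the gradient of a convex function, and this gradient is almost everywhere unique. A short proof is given, with no assumption on moments, densities or supports. The simplification lies in the uniqueness part, where one identity between convex conjugates replaces both Aleksandrov's lemma and the nonsmooth implicit function theorem. The existence part is assembled from known arguments and proved in full. Concavity of the log-likelihood of g-flat models is also derived, from Hölder's inequality.

Keywords: convex conjugate, cyclical monotonicity, g-flat model, gradient representation, McCann's theorem.

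## 1 Introduction

The purpose of this paper is to simplify the proof that a multivariate distribution has a unique gradient representation.

The one-dimensional case suggests the method. Let $g_0$ and $g_1$ be nondecreasing functions such that $g_0(X)$ and $g_1(X)$ have the same distribution. For each $c$, one of the half-lines $\{g_0>c\}$ and $\{g_1>c\}$ contains the other. Since $X$ falls in them with equal probability, it almost surely (a.s.) avoids their difference. Letting $c$ run over the rationals gives $g_0(X)=g_1(X)$ a.s. No moments are needed, because the argument uses only order.

In higher dimensions the convex conjugate supplies an order. Let $Y_i=\nabla\psi_i(X)$ for convex functions $\psi_0,\psi_1$, suppose that $Y_0$ and $Y_1$ have the same distribution, and put $v=\psi_1^*-\psi_0^*$. We will see that a.s.

$$v(Y_0)\ge v(Y_1),\qquad\text{with equality only if } Y_0=Y_1 .$$

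Two real random variables that are ordered and identically distributed are a.s. equal. Uniqueness follows.

Sei (2006) builds on two theorems. The first is the existence and uniqueness theorem (his Theorem 1, quoted from McCann 1995). We treat it as the main theorem, since the definition of the gradient representation depends on it and it is the one with a difficult proof. The second is the concavity of the log-likelihood (his Theorem 8). We prove this too, but its original proof is already a short computation, and our claim of a new simplification concerns only the first theorem.

Some history is in order. Under moment conditions the theorem goes back to Brenier (1991), and uniqueness can then be obtained by integrating Young's inequality. McCann (1995) removed these conditions. The integrals may then diverge, so he proved uniqueness geometrically. Near a point where two gradients differ, an implicit function theorem for differences of convex functions shows that a level set of $\psi_0-\psi_1$ is negligible. A lemma of Aleksandrov then yields a set to which the two image measures give different masses. This is the simplest earlier proof known to us. It is followed by Villani (2003, Chapter 2) and adapted by Figalli (2007) and Reber et al. (2026).

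Our argument returns to Young's inequality, but applies a bounded increasing function before integrating. The closest precedent is the truncation of non-integrable potentials by Schachermayer & Teichmann (2009) and Beiglböck & Schachermayer (2011, Lemma 1.1), who study optimality and duality for plans of finite cost. The fact about ordered random variables is folklore. We have not seen either used to prove McCann's uniqueness theorem.

Section 2 states and proves the main theorem. Section 3 treats the g-flat model, and Section 4 compares our proof with the earlier one.

## 2 The gradient representation

### 2.1 The theorem and basic facts

Convex functions take values in $(-\infty,+\infty]$ and are not identically $+\infty$. The value $+\infty$ must be allowed, as one sees by mapping the uniform distribution on $(0,1)$ to a normal distribution.

**Theorem 1** (McCann 1995)**.** Let $P$ and $Q$ be Borel probability measures on $\mathbb{R}^m$, and suppose that $P$ vanishes on every Borel set of Hausdorff dimension $m-1$. Then there is a convex function $\psi$, differentiable $P$-a.e., such that

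$$Q(A)=P\big((\nabla\psi)^{-1}(A)\big)\quad\text{for all Borel sets }A. \tag{1}$$

Any two such functions have the same gradient $P$-a.e.

Uniqueness of $\psi$ itself is treated in Subsection 2.4.

We write $y\in\partial\psi(x)$ if $\psi(x)<\infty$ and $\psi(z)\ge\psi(x)+y^\top(z-x)$ for all $z$. The set $\partial\psi(x)$ is convex. The conjugate $\psi^*(y)=\sup_z\{z^\top y-\psi(z)\}$ is lower semicontinuous, hence Borel. These definitions give Young's inequality:

$$\psi(x)+\psi^*(y)-x^\top y\ \ge\ 0,\qquad\text{with equality if and only if } y\in\partial\psi(x). \tag{2}$$

The proof of Theorem 1 uses the following textbook facts.

(a) A convex function $\psi$ is differentiable at $x$ if and only if $\partial\psi(x)$ consists of one point, which is then $\nabla\psi(x)$ (Rockafellar 1970, Theorem 25.1). Since $\psi$ is continuous in the interior of $\{\psi<\infty\}$, the gradient is a Borel map defined on a Borel set.

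(b) On a Euclidean space, the empirical measures of an i.i.d. sequence converge weakly to its distribution a.s. A weakly convergent sequence of probability measures is tight, and a tight sequence has a weakly convergent subsequence. If $\Gamma_n\to\Gamma$ weakly, then $\liminf_n\Gamma_n(O)\ge\Gamma(O)$ for open $O$ (Dudley 2002, Chapter 11).

(c) The property of having Hausdorff dimension at most $m-1$ is preserved by Lipschitz maps and by countable unions.

### 2.2 Uniqueness

The following lemma is the new step.

**Lemma 2.** Let $\psi_0,\psi_1$ be convex functions and let $X,Y_0,Y_1$ be random vectors with $Y_i\in\partial\psi_i(X)$ a.s. for $i=0,1$. If $Y_0$ and $Y_1$ have the same distribution, then $Y_1\in\partial\psi_0(X)$ a.s.

*Proof.* By (2), $\psi_i^*(Y_i)=X^\top Y_i-\psi_i(X)$ is a.s. finite. Since $Y_0$ and $Y_1$ have the same distribution, both conjugates are a.s. finite at both points. Put $v=\psi_1^*-\psi_0^*$ where both are finite, and $v=0$ elsewhere. Substituting the expressions for $\psi_i^*(Y_i)$, we obtain a.s.

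$$v(Y_0)-v(Y_1)=\big\{\psi_0(X)+\psi_0^*(Y_1)-X^\top Y_1\big\}+\big\{\psi_1(X)+\psi_1^*(Y_0)-X^\top Y_0\big\}. \tag{3}$$

Both braces are nonnegative by (2). Hence the bounded variable $\arctan v(Y_0)-\arctan v(Y_1)$ is nonnegative. Its mean is zero, so it vanishes a.s. Therefore both braces vanish a.s., and (2) gives $Y_1\in\partial\psi_0(X)$. □

### 2.3 Existence

The next lemma combines McCann's (1995) approximation by finite sets with Rockafellar's (1966) construction of a potential.

**Lemma 3.** For any Borel probability measures $P$ and $Q$ on $\mathbb{R}^m$ there are random vectors $X\sim P$, $Y\sim Q$ and a lower semicontinuous convex function $\psi$ such that $Y\in\partial\psi(X)$ a.s.

*Proof.* By (b), choose sequences $(a_i)$ and $(b_i)$ whose empirical measures converge weakly to $P$ and $Q$. For each $n$ take a permutation $\sigma$ maximizing $\sum_{i=1}^n a_i^\top b_{\sigma(i)}$, and let $\Gamma_n$ be the empirical measure of the $n$ pairs $(a_i,b_{\sigma(i)})$. The sequence $(\Gamma_n)$ is tight because its marginals are. Pass to a subsequence converging to some $\Gamma$. Its marginals are $P$ and $Q$. Let $(X,Y)\sim\Gamma$ and let $S$ be the support of $\Gamma$.

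We claim that any points $(x_0,y_0),\dots,(x_k,y_k)$ of $S$ satisfy

$$\sum_{j=0}^k y_j^\top(x_{j+1}-x_j)\le0,\qquad x_{k+1}:=x_0. \tag{4}$$

For distinct points of the support of $\Gamma_n$, this holds because matching $y_j$ with $x_{j+1}$ instead of $x_j$ cannot improve on $\sigma$. By the last assertion of (b), each point of $S$ is a limit of points taken from the supports of the $\Gamma_n$. Thus (4) holds for distinct points of $S$. A cycle with a repeated point splits into two shorter cycles, so the claim follows by induction.

Fix $(x_0,y_0)\in S$ and define

$$\psi(z)=\sup\Big\{\sum_{j=0}^k y_j^\top(x_{j+1}-x_j)\ \Big|\ k\ge0,\ (x_1,y_1),\dots,(x_k,y_k)\in S,\ x_{k+1}=z\Big\}.$$

As a supremum of affine functions, $\psi$ is convex and lower semicontinuous, and $\psi(x_0)=0$ by (4). Let $(x,y)\in S$. Appending this pair to the chains that define $\psi(x)$ gives

$$\psi(z)\ge\psi(x)+y^\top(z-x)\quad\text{for all }z.$$

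The choice $z=x_0$ shows that $\psi(x)<\infty$. Hence $y\in\partial\psi(x)$. □

It remains to exclude points with several subgradients. The required bound goes back to Anderson & Klee (1952). We prove it with the change of variables of Minty (1962), following Alberti & Ambrosio (1999).

**Lemma 4.** Let $\psi$ be a lower semicontinuous convex function on $\mathbb{R}^m$. The points $x$ at which $\partial\psi(x)$ has more than one element lie in a Borel set of Hausdorff dimension at most $m-1$.

*Proof.* If $y\in\partial\psi(x)$ and $y'\in\partial\psi(x')$, adding the two subgradient inequalities gives $(x-x')^\top(y-y')\ge0$. Therefore

$$|x-x'|\le|(x+y)-(x'+y')| .$$

So $x+y\mapsto x$ is a well-defined Lipschitz map on the set of such sums. For a coordinate index $i$ and a rational $r$, put

$$N_{i,r}=\{x\mid (x+y)_i=r\ \text{ for some }y\in\partial\psi(x)\}.$$

This is a Lipschitz image of a subset of a hyperplane, so its dimension is at most $m-1$. The graph of $\partial\psi$ is closed by (2) and lower semicontinuity. Hence $N_{i,r}$ is the projection of a closed set, and is $\sigma$-compact.

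If $\partial\psi(x)$ contains two points, it contains the segment joining them, and on this segment some $(x+y)_i$ takes a rational value. Thus $\bigcup_{i,r}N_{i,r}$ is the required set. □

*Proof of Theorem 1.* Take $X,Y,\psi$ from Lemma 3. The Borel set given by Lemma 4 is $P$-null, since its union with a hyperplane has dimension exactly $m-1$. Hence $\partial\psi(X)=\{Y\}$ a.s. By (a), $Y=\nabla\psi(X)$ a.s., which is (1).

If $\psi_0$ and $\psi_1$ are two solutions, apply Lemma 2 with $Y_i=\nabla\psi_i(X)$. It gives $\nabla\psi_1(X)\in\partial\psi_0(X)=\{\nabla\psi_0(X)\}$ a.s. □

### 2.4 The additive constant

Sei (2006) words the uniqueness statement for $\psi$, up to an additive constant. McCann's statement concerns $\nabla\psi$, and this is what the definition of the gradient representation requires. The wording for $\psi$ is false without a further assumption.

**Example 1** (Disconnected support)**.** Let $P=Q$ be uniform on $[-2,-1]\cup[1,2]$ and let $\psi_0(x)=x^2/2$. Let $\psi_1$ be a primitive of the nondecreasing function equal to $x$ for $|x|\ge1$ and to $1$ for $|x|<1$. Both functions satisfy (1). However, the values of $\psi_1-\psi_0$ on the two intervals differ by $\int_{-1}^1(1-x)\,\mathrm{d}x=2$. □

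The wording is correct for everywhere positive densities, and more generally in the following case.

**Corollary 5.** In Theorem 1, suppose also that $P(U)=1$ for a connected open set $U$ contained in the support of $P$. Then any two solutions $\psi_0,\psi_1$ differ by a constant on $U$.

*Proof.* By Theorem 1 the two gradients exist and agree on a dense subset of $U$. The convex hull of this subset contains $U$, so both functions are finite on $U$. In the interior of its domain, a convex function is locally Lipschitz and differentiable Lebesgue-a.e., and its gradient is continuous on the set where it exists (Rockafellar 1970, Theorems 10.4 and 25.5). Hence the gradients agree wherever both exist in $U$. Thus $\psi_1-\psi_0$ is locally Lipschitz with gradient zero Lebesgue-a.e. on the connected open set $U$, and so it is constant there. □

## 3 Concavity in the g-flat model

Let $g$ be the gradient of a twice continuously differentiable convex function on $\mathbb{R}^m$, and let $G$ be its Jacobian matrix. With $\phi$ the standard normal density, put

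$$p[g](x)=\phi(g(x))\det G(x).$$

A *g-flat model* (Sei 2006) is a family of densities $p[g_\theta]$, where the $g_\theta=\sum_a\theta^ag_a$ are bijective maps of this kind and $\theta$ ranges over a convex set.

**Theorem 6** (Sei 2006, Theorem 8)**.** Let $g_0,g_1$ be gradients of twice continuously differentiable convex functions on $\mathbb{R}^m$. Let $0<t<1$ and $g_t=(1-t)g_0+tg_1$. Then for every $x$,

$$p[g_t](x)\ \ge\ p[g_0](x)^{1-t}\,p[g_1](x)^t. \tag{5}$$

When the right side is positive, equality holds if and only if $g_0(x)=g_1(x)$ and $G_0(x)=G_1(x)$. In particular, the log-likelihood of a g-flat model is concave, as a function with values in $[-\infty,\infty)$.

*Proof.* We may assume that the right side is positive, so that $G_0(x)$, $G_1(x)$ and $G_t(x)$ are positive definite. For $g=g_0,g_1,g_t$, multiplying three Gaussian integrals gives

$$\frac1{p[g](x)}=\frac1{(2\pi)^{m}}\int_{\mathbb{R}^{3m}}\exp\Big(u^\top g(x)-\frac{u^\top u+w^\top G(x)w+z^\top G(x)z}{2}\Big)\,\mathrm{d}u\,\mathrm{d}w\,\mathrm{d}z .$$

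The exponent is affine in $g$, so (5) is Hölder's inequality. Equality holds exactly when the integrands for $g_0$ and $g_1$ are proportional. Both equal $1$ at the origin, so this means that the two exponents are the same polynomial. Taking logarithms in (5) and summing over the observations proves the last assertion. □

**Remark 7.** This is Bellman's proof (see Beckenbach & Bellman 1961, Chapter 2) of Fan's (1950) determinant inequality, with the factor $\phi(g(x))$ absorbed into the integral. It needs no matrix differentiation or inversion, and the statement includes points where a Jacobian is singular. □

## 4 Discussion

We proved McCann's theorem under its original hypothesis. Table 1 shows what has been removed from the uniqueness proof. None of these steps has been moved to the existence proof, whose two lemmas are also needed in the earlier route.

Table 1: Ingredients of the uniqueness proofs.

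| Ingredient | McCann (1995) | Lemma 2 |
|---|:-:|:-:|
| Localization at a point of the support | ◯ | – |
| Nonsmooth implicit function theorem | ◯ | – |
| Aleksandrov's lemma | ◯ | – |
| Hausdorff dimension of a level set | ◯ | – |
| Identity (3) and one bounded expectation | – | ◯ |

Lemma 2 makes no use of finite dimension, and its proof holds word for word in a separable Hilbert space. Suppose that two convex functions on such a space each have a unique subgradient $P$-a.e., and that the resulting maps are measurable and have the same image measure. Then the maps agree $P$-a.e. González-Sanz, Hallin & Sen (2023) obtain uniqueness in Hilbert space for targets with bounded support. For potentials of the kind just described, no such restriction is needed.

The proof does use finiteness of the total mass when it takes the mean of a bounded variable. It therefore does not directly cover the infinite measures studied by Reber et al. (2026).
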